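\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\avg}{\operatorname{avg}}
\newcommand{\one}{\mathbf{1}}

\title{Disjoint Stable Matchings under Attrition: A Two-Thirds Law}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A \textsc{Stable Matching} instance with $n$ men can have $n$ pairwise disjoint stable matchings, and yet have a unique stable matching once a single man leaves. We determine, up to a factor $O((\log f)^{1/3})$, how many disjoint stable matchings an instance can keep while $f$ men leave one by one in uniformly random order, for $2\le f\le n/20$.
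\begin{enumerate}
\item In every instance, the expected maximum number of disjoint stable matchings, averaged over the stages of this process, is $O(n/f^{2/3})$.
\item There is an explicit instance with complete lists that, with probability at least $1-1/f$, has $\Omega(n/(f^2\log f)^{1/3})$ disjoint stable matchings at \emph{every} stage. This remains true if up to $f$ women also leave in random order.
\end{enumerate}
So polynomially many disjoint stable matchings can persist while a constant fraction of the market leaves at random, and the best possible number is $n^{1/3+o(1)}$.

For many-to-one instances with $h$ institutions and arbitrary preferences, we show that the expected fraction of applicants with several stable partners, averaged over the stages, is $O(h/f^{2/3})$. For large $f$ this fraction can stay bounded away from zero with $h=O((f^2\log f)^{1/3})$.
\end{abstract}

\section{Introduction}\label{sec:intro}

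An \emph{instance} $G$ of \textsc{Stable Matching} is a finite simple bipartite graph whose sides are called men and women. Each vertex ranks its neighbors strictly and prefers any of them to being unmatched. The lists are \emph{complete} if $G$ is a complete bipartite graph. Logarithms are natural, and all constants in asymptotic notation are absolute.

\begin{definition}[Stability]
An edge \emph{blocks} a matching if both its ends prefer it to their situation in the matching. A matching with no blocking edge is \emph{stable}, and the ends of any of its edges are \emph{stable partners}. We write $\nu(G)$ for the largest size of a set of pairwise edge-disjoint stable matchings of $G$.
\end{definition}

Gale and Shapley~\cite{GS} proved that $\nu(G)\ge1$. Ganesh, Vishwa Prakash, Nimbhorkar and Philip~\cite{GHNP} showed how to find $\nu(G)$ disjoint stable matchings in linear time. They were motivated by repeated assignments: such a collection lets an organization rotate its staff through different posts, with no repetition and no blocking pair.

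Over the life of such a scheme, people leave, and the standard example with large $\nu$ does not survive this. Let man $m_i$ rank the women as $w_i,w_{i+1},\dots,w_{i-1}$ and let woman $w_i$ rank the men as $m_{i+1},m_{i+2},\dots,m_i$, with indices modulo $n$. The $n$ cyclic shifts are disjoint stable matchings. If $m_0$ leaves, the only stable matching gives each remaining man his first choice. One departure has a similarly drastic effect on a balanced market with uniformly random preferences~\cite{AKL}. These examples suggest that many stable matchings can exist only when the population is finely tuned to the preferences. We ask whether this is so.

\begin{definition}[Attrition]
Put the men of $G$ in uniformly random order, and independently do the same for the women. Let $G_{a,b}$ be the instance obtained by removing the first $a$ men and the first $b$ women, and let $G_a=G_{a,0}$. For a function $\Phi$ of instances, let
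\[
\avg_f\Phi=\frac1{f+1}\sum_{a=0}^f\E\,\Phi(G_a).
\]
\end{definition}

\noindent\fbox{\begin{minipage}{0.96\textwidth}
\textsc{Disjoint Stable Matchings under Attrition}\\
\textbf{Question:} What is the largest number $D(n,f)$ such that some instance $G$ with $n$ men satisfies $\min_{0\le a\le f}\nu(G_a)\ge D(n,f)$ with probability at least $1/2$?
\end{minipage}}

\medskip
There is a simple obstruction when the departures are chosen by an adversary. If the lists are complete and there are at most $n-f$ women, then at most $f$ suitable departures force $\nu\le n/(f+1)$ (Proposition~\ref{prop:adv}). This is a constant when $f$ is proportional to $n$. Our main result is that for random departures the exponent of $f$ is exactly $2/3$. The upper bound makes no assumption on the preferences.

\begin{theorem}\label{thm:upper}
Let $G$ be an instance with $n$ men, and let $1\le f\le n/2$. Then $\avg_f\nu=O(n/f^{2/3})$. Moreover, for a woman with $d$ men on her list, the average $\avg_f$ of her number of stable partners is at most $1+O\big((dn^2/f^2)^{1/3}\big)$.
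\end{theorem}

The lower bound holds at all stages simultaneously, and allows departures on both sides.

\begin{theorem}\label{thm:lower}
Let $2\le f\le n/20$. There is an instance $G$ with complete lists, $n$ men, and between $n/4$ and $n/2$ women such that, with probability at least $1-1/f$,
\[
\min_{0\le a,b\le f}\nu(G_{a,b})=\Omega\left(\frac{n}{(f^2\log f)^{1/3}}\right).
\]
\end{theorem}

Together with Markov's inequality, the two theorems answer the question.

\begin{corollary}
For $2\le f\le n/20$, the number $D(n,f)$ is $\Omega(n/(f^2\log f)^{1/3})$ and $O(n/f^{2/3})$. In particular, $D(n,\lfloor n/20\rfloor)=n^{1/3+o(1)}$.
\end{corollary}

The same exponent governs the size of the core in \emph{many-to-one} instances, where a woman stands for a school or a hospital and may take several men.

\begin{theorem}\label{thm:many}
Let $\Psi$ denote the number of men with more than one stable partner.
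\begin{enumerate}
\item In every many-to-one instance with $n$ men, $h$ women of arbitrary capacities and edge set $E$, and for $1\le f\le n/2$,
\[
\avg_f\Psi=O\big((nh/f)^{2/3}|E|^{1/3}\big)=O\big(nh/f^{2/3}\big).
\]
\item For all sufficiently large $f$ and all $n\ge20f$, there is a many-to-one instance with $n$ men and $O((f^2\log f)^{1/3})$ women such that, with probability at least $1-1/f$, we have $\Psi(G_a)\ge n/4$ for all $0\le a\le f$.
\end{enumerate}
\end{theorem}

Take $f=\lfloor n/20\rfloor$. With $o(n^{2/3})$ schools, almost every student has a unique stable outcome at a typical stage, whatever the preferences are. The exponent $2/3$ in this statement cannot be increased.

\subsection{Related Work}

Fleiner, Frank and Kir\'aly~\cite{FFK} proved that $\nu(G)$ is the least number of edges meeting every stable matching, and solved the minimum-cost packing problem. De Berg, L\'opez Mart\'inez and Spieksma~\cite{BLS} find collections with the largest sum of pairwise distances. For roommates, deciding whether there are three disjoint stable matchings is NP-complete~\cite{GHNP}, and the same holds for two~\cite{Ant}. All these results concern a fixed population. We know of no published bounds on $D(n,f)$.

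\paragraph*{Small and large cores:}
Roth and Peranson~\cite{RP} observed that few medical residents have more than one stable assignment. The usual explanations assume random preferences~\cite{IM,KP,AKL}, as do the logarithmic bounds on the number of stable partners in~\cite{KMP,GMM}. Azevedo and Leshno~\cite{AL} prove generic uniqueness for a continuum of students and a fixed set of schools. Large cores have been obtained from localized preferences~\cite{RY} and from contracts with financial terms~\cite{BHRSS}.

The closest result to Theorem~\ref{thm:many} that we know in the literature is due to Kannan, Morgenstern, Roth and Wu~\cite{KMRW}. For arbitrary preferences, they compute an approximately stable, approximately school-optimal matching in a way that is approximately truthful for every student. They need capacities exceeding $\sqrt h$ by a polylogarithmic factor. The condition $h=o(n^{2/3})$ puts the number of students per school at the same scale. Our conclusion concerns all exactly stable matchings, but it holds only for most students and most stages.

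\paragraph*{Relation to known techniques:}
We use the classical theory of entry into a matching market~\cite{GSo,RS}. In particular, Lemma~\ref{lem:leave} is a variant of~\cite[Theorem~2.26]{RS}. Writing a count of pivotal variables as a fluctuation is an idea from percolation~\cite{AKN}, and we differentiate expectations by the Margulis--Russo formula. Lemma~\ref{lem:cube} is proved by chaining. Its balance between drift and noise resembles the one behind cube-root rates in statistics~\cite{KiP}. The construction in Section~\ref{sec:lower} is assembled from versions of the classical cyclic instance above.

\section{Preliminaries}\label{sec:prelim}

We allow each woman $w$ a capacity $q_w\ge1$, except in statements about $\nu$, where all capacities are one. She is \emph{full} in a matching if she has $q_w$ partners. An edge $(m,w)$ outside the matching blocks it if $m$ prefers $w$ to his situation, and $w$ either is not full or prefers $m$ to one of her partners.

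For a set $S$ of men, $G[S]$ is the instance on $S$ and all the women. Number the $d_w$ men on the list of $w$ in $G$ by $1,\dots,d_w$, from \emph{worst to best}, and let $r_w(m)$ be the number of $m$. These numbers stay fixed when men leave.

\begin{definition}[Cutoff]
The cutoff $c_w(M)$ of $w$ in a matching $M$ is the least number $r_w(m)$ of a partner of $w$ if she is full, and is $0$ otherwise. Let $y_w(S)$ be her cutoff in the woman-optimal stable matching of $G[S]$. Let $X_w(S)$ be the number of her stable partners in $G[S]$ who are not matched to her in that matching.
\end{definition}

We need two standard facts.

\begin{theorem}[\cite{GSo}, {\cite[Chapters 2 and 5]{RS}}]\label{thm:known}
Every man likes each stable matching at least as much as the woman-optimal one. If $S\subseteq S'$, then $y_w(S)\le y_w(S')$ for every woman $w$.
\end{theorem}

The version with capacities follows from the one-to-one version by the usual replacement of $w$ with $q_w$ copies. Her cutoff is then the cutoff of her last copy.

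The next lemma says that a woman who loses a stable partner falls below him in every stable matching.

\begin{lemma}\label{lem:leave}
Let $M$ be stable in $G[S]$, let $(m,w)\in M$, and let $M'$ be stable in $G[S-m]$. Then $c_w(M')<r_w(m)$.
\end{lemma}
\begin{proof}
Suppose not. Since $m$ is absent from $M'$, we have $c_w(M')>r_w(m)\ge c_w(M)$. Let $Q$ be the set of women $u$ with $c_u(M')>c_u(M)$. They are all full in $M'$, and $w\in Q$. Let $P$ consist of $m$ and the men of $S-m$ who strictly prefer $M$ to $M'$.

If $z\in P-m$ has partner $u$ in $M$, then $(z,u)$ does not block $M'$, so $c_u(M')>r_u(z)\ge c_u(M)$. Hence at least $|P|$ edges of $M\setminus M'$ meet $Q$. As the women of $Q$ are full in $M'$, at least $|P|$ edges of $M'\setminus M$ meet $Q$. Each such edge $(z,u)$ has $r_u(z)\ge c_u(M')>c_u(M)$ and does not block $M$, so $z\in P-m$. These edges have distinct men, which gives $|P|\le|P|-1$, a contradiction.
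\end{proof}

\begin{proposition}\label{prop:adv}
Let $G$ have complete lists, $n$ men, and between $1$ and $n-f$ women. Then one can remove at most $f$ men so that $\nu\le n/(f+1)$.
\end{proposition}
\begin{proof}
Fix a woman, and remove her worst stable partner $f$ times in succession. She is matched in every stable matching throughout. By Lemma~\ref{lem:leave}, her sets of stable partners in the $f+1$ instances are disjoint. One of them has size at most $n/(f+1)$, and its size bounds $\nu$ in that instance.
\end{proof}

\section{Bounding the Number of Disjoint Stable Matchings}\label{sec:upper}

This section proves Theorem~\ref{thm:upper}. We first let each man be absent independently with probability $\delta$, and write $\E_\delta$ for the expectation. Put $p=1-\delta$, and let $S$ be the set of present men. Fix a woman $w$, and write $d=d_w$, $y=y_w(S)$ and $X=X_w(S)$. Identify the men on her list with their numbers, and let $x_i=\one[i\in S]$.

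The plan is to show that $\E_\delta X$ can be large only if $\E_\delta y$ changes quickly with $\delta$. Since $y$ lies between $0$ and $d$, this cannot go on for long.

\begin{lemma}\label{lem:pivot}
$\delta\,\E_\delta X\le\E_\delta\sum_{i=1}^{y}(x_i-p)$.
\end{lemma}
\begin{proof}
Let $F_i(S)=\one[y_w(S)\ge i]$, which is nondecreasing in $S$. Suppose that $X$ counts the man $i$. By Theorem~\ref{thm:known}, he prefers $w$ to his situation in the woman-optimal stable matching, so $y_w(S)>i$. By Lemma~\ref{lem:leave}, $y_w(S-i)<i$. Hence
\[
X\le\sum_{i=1}^d x_i\big(F_i(S)-F_i(S-i)\big).
\]
Conditioning on all men other than $i$ gives
\[
\E_\delta\big[(x_i-p)F_i(S)\big]=\delta\,\E_\delta\big[x_i(F_i(S)-F_i(S-i))\big].
\]
Now sum over $i$.
\end{proof}

The right side of Lemma~\ref{lem:pivot} is a random walk evaluated at a time $y$ that may depend on all of its steps. Bounding it by the maximum of the walk is too wasteful for Theorem~\ref{thm:upper}. We bound it by the sensitivity of $y$ to the steps instead. We start with a fact about one variable.

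\begin{lemma}\label{lem:one}
Let $Z$ be a random variable with finitely many values and mean zero, and let $\psi$ be nondecreasing. Then
\[
\E|\psi(Z)-\E\psi(Z)|\cdot\E|Z|\le4\,\E[\psi(Z)Z].
\]
\end{lemma}
\begin{proof}
Extend $\psi$ to a nondecreasing function on $\mathbb R$, and subtract a constant so that $\psi(0)=0$. Then $\psi(Z)Z=\psi(Z)^+Z^++\psi(Z)^-Z^-$. In each product, the two factors are monotone functions of $Z$ in the same direction, so their covariance is nonnegative. Since $\E Z^+=\E Z^-=\frac12\E|Z|$, we get $\E[\psi(Z)Z]\ge\frac12\E|\psi(Z)|\,\E|Z|$. Finally, $\E|\psi(Z)-\E\psi(Z)|\le2\,\E|\psi(Z)|$.
\end{proof}

\begin{lemma}[Cube-root inequality]\label{lem:cube}
Let $x_1,\dots,x_d$ be independent Bernoulli variables with mean $p\in(0,1)$, and let $\sigma^2=p(1-p)$. Let $y\in\{0,\dots,d\}$ be a function of these variables and of further independent randomness, nondecreasing in each $x_i$. Put $V=\sum_{i=1}^d\Cov(x_i,y)$. Then
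\[
\E\sum_{i=1}^{y}(x_i-p)\le\frac1p+O\big((\sigma^2V)^{1/3}\big).
\]
\end{lemma}
\begin{proof}
Let $\ell_0=\lceil\sigma^{-2}\rceil$, and let $\lambda$ be the first of $\ell_0,2\ell_0,4\ell_0,\dots$ that is at least $(V/\sigma)^{2/3}$. The numbers $\gamma(i,j)=\Cov(x_i,\one[y\ge j])$, for $1\le i,j\le d$, are nonnegative and sum to $V$. So there is an integer $z\in(-\lambda,0]$ with
\begin{equation}\label{eq:shift}
\sum_{j\equiv z\ (\mathrm{mod}\ \lambda)}\ \sum_i\gamma(i,j)\le V/\lambda\le(\sigma^2V)^{1/3}.
\end{equation}
For the integers $i$ outside $\{1,\dots,d\}$, introduce further independent Bernoulli variables $x_i$ of mean $p$, on which $y$ does not depend. Put $W(j)=\sum_{z<i\le j}(x_i-p)$. The expectation in the lemma equals $\E W(y)$.

Let $y_\ell$ be the largest integer that is at most $y$ and congruent to $z$ modulo $\ell$. Then
\begin{equation}\label{eq:chain}
W(y)=W(y_\lambda)+\sum_{\ell}\big(W(y_\ell)-W(y_{2\ell})\big)+\big(W(y)-W(y_{\ell_0})\big),
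\end{equation}
where $\ell$ runs over those of $\ell_0,2\ell_0,\dots$ that are smaller than $\lambda$.

\smallskip\noindent\emph{The outer terms.}
The last term of \eqref{eq:chain} is at most $(\ell_0-1)(1-p)\le1/p$. The step $x_i-p$ occurs in $W(y_\lambda)$ exactly when $y\ge j(i)$, where $j(i)$ is the least integer $j\ge i$ congruent to $z$ modulo $\lambda$. Its expected contribution is $\gamma(i,j(i))$ if $1\le i\le j(i)\le d$, and is zero otherwise. By \eqref{eq:shift}, $\E W(y_\lambda)\le(\sigma^2V)^{1/3}$.

\smallskip\noindent\emph{Locating $y$ at scale $\ell$.}
Fix an index $\ell$ of the sum, so that $\sigma^{-2}\le\ell<(V/\sigma)^{2/3}$. For $s\in\mathbb Z$, let $Z_s$ be the sum of $x_i-p$ over the block $z+(s-1)\ell<i\le z+s\ell$. Then $W(y_\ell)-W(y_{2\ell})$ is either $0$ or $Z_J$, where $J=\lfloor(y-z)/\ell\rfloor$. We have $\E Z_s^2=\sigma^2\ell$ and $\E Z_s^4\le3\sigma^4\ell^2+\sigma^2\ell\le4\sigma^4\ell^2$. By H\"older's inequality,
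\[
\E|Z_s|\ge(\E Z_s^2)^{3/2}(\E Z_s^4)^{-1/2}\ge\tfrac12\sigma\sqrt\ell .
\]

Generate each block by choosing a uniformly random order of its indices and an independent binomial count, and setting that many initial indices to one. Let $\mathcal F$ consist of all these orders and the further randomness in $y$. The variables $Z_s$ are independent of each other and of $\mathcal F$. Given $\mathcal F$, the value $y$ is a nondecreasing function of finitely many of them.

Put $\bar y=\E[y\mid\mathcal F]$, and reveal these variables one at a time. Given the past, revealing $Z_s$ changes the conditional expectation of $y$ by $\psi(Z_s)-\E\psi(Z_s)$ for some nondecreasing $\psi$. Apply Lemma~\ref{lem:one} and average over the past. The expected absolute change is at most $4\,\E[yZ_s]/\E|Z_s|$. Since $\sum_s\E[yZ_s]=V$, we obtain
\[
\E|y-\bar y|\le\frac{8V}{\sigma\sqrt\ell}.
\]
Let $J_0=\lfloor(\bar y-z)/\ell\rfloor$ and $R=9V/(\sigma\ell^{3/2})$. Then $R>9$ and $\E|J-J_0|\le1+8R/9\le R$. Also, $J_0$ is independent of the block sums.

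\smallskip\noindent\emph{The gain at scale $\ell$.}
Let $\omega_s=1+|s-J_0|/R$. Then $\sum_s\omega_s^{-2}\le3R$ and $\E\omega_J\le2$. H\"older's inequality gives
\[
\E|Z_J|\le\Big(\E\sum_sZ_s^4\omega_s^{-2}\Big)^{1/4}\big(\E\,\omega_J^{2/3}\big)^{3/4}
\le(12\sigma^4\ell^2R)^{1/4}\sqrt2
=O\big(\sigma^{3/4}V^{1/4}\ell^{1/8}\big).
\]
These bounds form a geometric progression, and $\ell<(V/\sigma)^{2/3}$. So their sum is $O(\sigma^{2/3}V^{1/3})$.
\end{proof}

We now return to the woman $w$ and integrate over the rate of absence.

\begin{lemma}\label{lem:integral}
For $0<\eta\le2/3$ we have $\int_0^\eta\E_\delta X\,\mathrm d\delta=O\big((d\eta)^{1/3}\big)$.
\end{lemma}
\begin{proof}
The function $Y(\delta)=\E_\delta y$ is a polynomial, and on $[0,1]$ it is nonincreasing with values in $[0,d]$. Differentiating the product measure gives
\[
p\delta\,|Y'(\delta)|=\sum_m\Cov(\one[m\in S],y),
\]
where $m$ runs over all men. Every term is nonnegative, so in Lemma~\ref{lem:cube} we have $\sigma^2V\le\delta^2|Y'(\delta)|$. Also $1/p\le3$, and $\sum_{i\le y}(x_i-p)\le\delta d$ always holds. Since $\min\{3,\delta d\}\le3(\delta d)^{1/3}$, Lemmas~\ref{lem:pivot} and~\ref{lem:cube} yield
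\[
\E_\delta X\le3d^{1/3}\delta^{-2/3}+O\big((|Y'(\delta)|/\delta)^{1/3}\big).
\]
The first term has integral $9(d\eta)^{1/3}$. For the second, H\"older's inequality gives
\[
\int_0^\eta\Big(\frac{|Y'|}{\delta}\Big)^{1/3}\mathrm d\delta
\le\Big(\int_0^\eta|Y'|\,\mathrm d\delta\Big)^{1/3}\Big(\int_0^\eta\delta^{-1/2}\,\mathrm d\delta\Big)^{2/3}
\le(4d\eta)^{1/3}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Put $\eta=(f+1)/(n+1)$, so that $f/n\le\eta\le2/3$. For $0\le a\le f$,
\[
\int_0^\eta\binom na\delta^a(1-\delta)^{n-a}\,\mathrm d\delta
=\frac{\Pr[\mathrm{Bin}(n+1,\eta)\ge a+1]}{n+1}\ge\frac1{2(n+1)},
\]
because the mean of a binomial variable is a median when it is an integer~\cite{KB}. Given that exactly $a$ men are absent, $G[S]$ is distributed as $G_a$. Hence every nonnegative $\Phi$ satisfies
\begin{equation}\label{eq:transfer}
\avg_f\Phi\le\frac2\eta\int_0^\eta\E_\delta\Phi\,\mathrm d\delta.
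\end{equation}
With Lemma~\ref{lem:integral}, this gives, for arbitrary capacities,
\begin{equation}\label{eq:X}
\avg_fX_w=O\big((d_wn^2/f^2)^{1/3}\big).
\end{equation}
A woman of capacity one has at most $1+X_w$ stable partners, which proves the second claim.

For the first claim we need a woman who is matched. Let $m_1,m_2,\dots$ be the men with nonempty lists, and let $w_j$ be the first choice of $m_j$. If none of these men is present, then $\nu=1$. If $m_j$ is the first one present, then $w_j$ is matched in every stable matching, so $\nu\le1+X_{w_j}$. Let $X^{(j)}$ denote $X_{w_j}$ for the instance $G-\{m_1,\dots,m_{j-1}\}$. Then
\[
\E_\delta\nu\le1+\sum_j\delta^{j-1}\E_\delta X^{(j)}.
\]
Use $\delta\le2/3$, apply Lemma~\ref{lem:integral} to each term, and then apply \eqref{eq:transfer}. This gives $\avg_f\nu\le1+O((n/\eta^2)^{1/3})=O(n/f^{2/3})$.
\end{proof}

\section{Keeping Many Disjoint Stable Matchings}\label{sec:lower}

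This section proves Theorem~\ref{thm:lower}. We may assume that $f\ge f_0$ for a large absolute constant $f_0$. Indeed, if $f<f_0$ and $n\ge20f_0$, we use the instance for $f_0$. If $n<20f_0$, the claim follows from $\nu\ge1$.

\paragraph*{Outline:}
Consider a cyclic instance with some surplus men, whose lists are truncated at points $k$ steps apart. Between two consecutive truncation points there is room for $k$ cyclic shifts. When a matched man leaves, a surplus man comes in and another $k$ shifts become stable. Each departure thus uses up $k$ entries of every list, and a single circle achieves only $k\approx n/f$.

We therefore use $g$ circles of women and $g$ groups of men, so that a departure affects few lists. Each group passes through all the circles, in $g$ epochs, and two groups trade circles between consecutive epochs. A group loses about $f/g$ men, so an epoch has to absorb $K\approx f/g^2$ departures. The groups stay in step if $K$ exceeds their fluctuations, which have order $\sqrt{f/g}$. Up to logarithms, this allows $g\approx f^{1/3}$ and $k\approx n/(gK)\approx n/f^{2/3}$. To keep the shifts available while a trade is incomplete, we also space out the first and the last men to change circles.

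\paragraph*{The construction:}
Let $g$ be the largest power of two with $g^3\le f/(100\log f)$, let $K=\lceil4f/g^2\rceil$, and let $k$ be the largest even integer with $15gKk\le n/2$. Put
\[
U=Kk,\qquad t=15U,\qquad n'=gt,\qquad s_j=t+(g/2-j)K\quad(0\le j\le g).
\]
As $f$ grows, $g$ and $K$ tend to infinity and $gK=(4+o(1))f/g$. Since $n\ge20f$, for $f\ge f_0$ we have
\[
k\ge g/7,\qquad k=\Theta\big(n/(f^2\log f)^{1/3}\big),\qquad n/4\le n'\le n/2,\qquad t/2\le s_j\le3t/2.
\]

The women form \emph{circles} $B_0,\dots,B_{g-1}$, each with women numbered $1,\dots,t$. A \emph{lift} of a woman is an integer congruent to her number modulo $t$. The men form \emph{groups} $A_0,\dots,A_{g-1}$, each with men numbered $1,\dots,s_0$. The other $n-gs_0\ge0$ men have empty lists for now.

Let $\oplus$ denote bitwise exclusive or. For each $0\le j<g$ with $x\le s_j$, man $x$ of $A_i$ \emph{visits} the circle $B_{i\oplus j}$ in \emph{epoch} $j$. He is adjacent to all the women in the circles he visits, and he prefers circles that he visits earlier. He visits no circle twice, and the visitors of a circle in one epoch come from one group.

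To define the remaining preferences, fix a circle $B$. The following notions all refer to $B$. A visitor $m$ with epoch $j$ and number $x$ is \emph{ordinary} if $2K<x\le s_j-2K$, and \emph{marginal} otherwise. His \emph{patience} is
\[
\theta(m)=\begin{cases}
6jU+(s_j-x+1)k&\text{if }x>s_j-2K,\\
6jU+3U&\text{if $m$ is ordinary},\\
6(j+1)U-(x-1)k&\text{if }x\le2K.
\end{cases}
\]
These values are multiples of $k$, and they are distinct for marginal visitors. Give the visitors distinct real \emph{positions} $\rho(m)\in(0,t)$ as follows. An ordinary visitor is placed within distance $1$ of $xt/s_j$. The marginal visitors are placed in $(0,1)$, with larger patience corresponding to smaller position.

Let $I(m)$ be the set of $t$ consecutive integers that ends at
\[
e(m)=\theta(m)+k\lfloor\rho(m)/k\rfloor .
\]
For $w\in B$, let $v(m,w)$ be the lift of $w$ in $I(m)$. Within $B$, the man $m$ prefers women with smaller $v(m,w)$. The woman $w$ prefers men with larger $v(m,w)-\rho(m)$. These preferences are strict, because the positions are distinct modulo $t$.

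\paragraph*{Regular stages:}
At stage $(a,b)$, put $p=1-a/n\ge19/20$ and $p'=1-b/n'\ge4/5$. Let $N_i(x)$ be the number of present men among the men $1,\dots,x$ of $A_i$. Call the stage \emph{regular} if the following hold.
\begin{itemize}
\item[(R1)] $|N_i(x)-px|\le K/5$ for all $i$ and all $x\le s_0$. In each circle and for each $x\le t$, the number of present women among $1,\dots,x$ is within $K/5$ of $p'x$.
\item[(R2)] In each circle and for each multiple $\beta$ of $k$, at least $k/2$ present women have a lift in $(\beta,\beta+k]$.
\end{itemize}

\begin{lemma}\label{lem:regular}
With probability at least $1-1/f$, all stages $(a,b)$ with $0\le a,b\le f$ are regular.
\end{lemma}
\begin{proof}
A hypergeometric variable $H$ with mean at most $\mu$ satisfies
\[
\Pr[|H-\E H|\ge u]\le2\exp\big(-u^2/(2\mu+2u/3)\big);
\]
see~\cite[Theorems 2.1 and 2.10]{JLR}. At any stage, the number of absentees in an initial segment of a group or circle is hypergeometric with mean at most $\mu=f/g$. Take $u=K/10\le\mu$. Then $u^2/(3\mu)\ge16f/(300g^3)\ge5\log f$, so the probability above is at most $2f^{-5}$.

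In a group or circle of size $s$, apply this to the segments of lengths $\lfloor is/f\rfloor$ for $0\le i\le f$, and to each of the $f+1$ values of $a$ or $b$. The total failure probability is at most $4g(f+1)^2f^{-5}\le1/(2f)$. Between consecutive segments the number of absentees is monotone, and its mean changes by at most $2$. As $K/10+2\le K/5$, (R1) follows.

It suffices to check (R2) for $b=f$. There are $15gK\le f$ sets of women to consider. With $\mu=k/5$ and $u=3k/10$, the total failure probability is at most $2f\exp(-3k/20)$. This is at most $1/(2f)$, since $k\ge g/7$.
\end{proof}

The rest of the argument is deterministic. Fix a regular stage. We first distribute the men among the circles, and then match them inside each circle.

\paragraph*{Distributing the men:}
A \emph{bar} of \emph{level} $\ell\in\{0,\dots,g-1\}$ is a multiple $\beta$ of $k$ with $|\beta-6\ell U|\le2U$. A circle with bar $\beta$ \emph{admits} the visitors with $\theta(m)>\beta$. Given a bar for each circle, every present man becomes a \emph{member} of the first circle he visits that admits him, if there is one.

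\begin{lemma}\label{lem:bars}
The bars can be chosen so that the following hold for every circle.
\begin{enumerate}
\item It has as many members as present women.
\item If its bar has level $\ell$, then its members are all its present ordinary visitors of epoch $\ell$, together with at most $5K$ other men, each of epoch at most $\ell+1$.
\end{enumerate}
\end{lemma}
\begin{proof}
Write $[j,x]$ for a bar that admits exactly the visitors of epochs after $j$ and the visitors of epoch $j$ with number at most $x$. For $s_j-2K\le x\le s_j$ we take $[j,x]=6jU+(s_j-x)k$, which has level $j$. For $0\le x\le2K$ and $j<g-1$ we take $[j,x]=6(j+1)U-xk$, which has level $j+1$.

Let $x^*=p't/p$. Then $|x^*-t|\le tf/n'=f/g\le(g/2-1)K$. So some $j$ with $1\le j\le g-1$ has $|s_j-x^*|\le K/2$. Since $pK/2\ge2K/5$, condition (R1) shows that the number $\tau$ of present women in any circle satisfies
\begin{equation}\label{eq:sandwich}
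N_i(s_{j+1})\le\tau\le N_i(s_{j-1})\qquad\text{for every }i.
\end{equation}

The map $i\mapsto i\oplus(j-1)\oplus j$ splits the groups into pairs. Each pair $A,A'$ has its own two circles $B,B'$. The group $A$ visits $B$ in epoch $j-1$ and $B'$ in epoch $j$, and the group $A'$ visits them in the opposite order. Let $N,N'$ be the counting functions of $A,A'$, and let $\tau,\tau'$ be the numbers of present women in $B,B'$.

The bars chosen below admit nobody in epochs before $j-1$. They also place every present man with number at most $s_{j+1}$ in epoch $j-1$ or $j$, and no other man has a later visit. So we can treat each pair separately. The functions $N,N'$ increase in steps of at most one, which together with \eqref{eq:sandwich} guarantees that the numbers $x,x'$ below exist.

\smallskip\noindent\emph{Case 1: $N(s_j)+N'(s_j)\le\tau+\tau'$.}
By symmetry, assume $N'(s_j)\le\tau'$. Put $\Delta=\max\{0,N(s_j)-\tau\}$. Then $\Delta\le K$ by \eqref{eq:sandwich}, and $N'(s_j)\le\tau'-\Delta$. Choose $x\in[s_{j+1},s_{j-1}]$ with $N(x)=\tau$, and $x'\in[s_j,s_{j-1}]$ with $N'(x')=\tau'-\Delta$. Give $B$ the bar $[j-1,x]$ and $B'$ the bar $[j-1,x']$. Both have level $j-1$.

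Then $B$ receives $\tau$ men of $A$. Exactly $\Delta$ further men of $A$ go on to epoch $j$ and join $B'$. The circle $B'$ also receives $\tau'-\Delta$ men of $A'$. The other men of $A'$ have numbers above $s_j$, so they have no further visits.

\smallskip\noindent\emph{Case 2: $N(s_j)+N'(s_j)>\tau+\tau'$.}
By symmetry, assume $N(s_j)\ge\tau'$. Put $\Delta=\max\{0,\tau-N'(s_j)\}$. Then $\Delta\le K$ by \eqref{eq:sandwich}, and $\tau'+\Delta\le N(s_j)$. Choose $x\in[s_{j+1},s_j]$ with $N(x)=\tau'+\Delta$, and give $B'$ the bar $[j,x]$. If $\Delta=0$, give $B$ the bar $[j,x']$, where $x'\in[s_{j+1},s_j]$ and $N'(x')=\tau$. If $\Delta>0$, give $B$ the bar $[j-1,x']$, where $x'\le2K$ and $N(x')=\Delta$. This is possible because $N(2K)\ge K$ by (R1). Both bars have level $j$.

Then $B$ receives $\Delta$ men of $A$ and $\tau-\Delta$ men of $A'$. The circle $B'$ receives the next $\tau'$ present men of $A$.

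\smallskip
In both cases, a circle of level $\ell$ receives all its present ordinary visitors of epoch $\ell$, at most $4K$ marginal visitors of that epoch, and at most $\Delta\le K$ men of an adjacent epoch.
\end{proof}

\paragraph*{Matching inside a circle:}
Fix bars as in Lemma~\ref{lem:bars}.

\begin{lemma}\label{lem:circle}
Let $B$ be a circle with bar $\beta$. For each lift $v\in(\beta,\beta+k]$ of a present woman of $B$, there is a perfect matching $M_v$ between the members and the present women of $B$ such that:
\begin{enumerate}
\item no edge between a member and a present woman of $B$ blocks $M_v$;
\item every present woman of $B$ prefers her partner to every visitor whom $B$ does not admit;
\item the matchings $M_v$ are pairwise disjoint.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\ell$ be the level of $\beta$, and let $\tau$ be the number of present women. By (R1), $\tau\ge t/2$. Let $P$ be the set of all numbers $\rho(m)+zt$, where $m$ is a member and $z\in\mathbb Z$. Let $Q$ be the set of lifts of present women. Both sets have period $t$, with $\tau$ points in each period.

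Choose $\rho^*\in(0,1)$ so that the admitted marginal visitors lie to its left and the other marginal visitors lie to its right. Let $u_0$ be the last point of $P$ before $\rho^*$. Let $\pi:P\to Q$ be the increasing bijection with $\pi(u_0)=v$. It commutes with translation by $t$. So matching each member $m$ to the woman with lift $\pi(\rho(m))$ defines a perfect matching $M_v$.

\smallskip\noindent\emph{The map $\pi$ is nearly a translation.}
Let $0\le z\le t$. By (R1) and Lemma~\ref{lem:bars}, the interval $(0,z]$ contains $p'z+O(K)$ points of $Q$ and $ps_\ell z/t+O(K)$ points of $P$. Comparing with $z=t$ shows that both counts are $\tau z/t+O(K)$. By periodicity, two points that are $i$ places apart in either set differ by $it/\tau+O(K)$. In particular $|u_0|=O(K)$, and
\[
\pi(u)-u=v-u_0+O(K)=\beta+O(k+K)\qquad\text{for all }u\in P.
\]
Since $U=Kk$ and both $K$ and $k$ are large, we get
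\begin{equation}\label{eq:drift}
|\pi(u)-u-\beta|\le U-k\qquad\text{for all }u\in P.
\end{equation}
Note also that every ordinary visitor has $|\theta(m)-\beta|\ge U$, because $\theta(m)\equiv3U\pmod{6U}$.

\smallskip\noindent\emph{Every member $m$ has $\pi(\rho(m))\in I(m)$.}
If $m$ is marginal, then $\rho(m)\le u_0$, so
\[
\pi(\rho(m))\le v\le\beta+k\le\theta(m)=e(m).
\]
If $m$ is ordinary, then $\theta(m)\ge\beta+U$, and \eqref{eq:drift} gives $\pi(\rho(m))\le\rho(m)+\theta(m)-k\le e(m)$. In either case his epoch is at most $\ell+1$, so $\theta(m)\le6(\ell+2)U\le\beta+14U$. Therefore
\[
e(m)-t\le\rho(m)+\beta-U<\pi(\rho(m)).
\]
Different choices of $v$ give different values of $\pi(\rho(m))$, and $I(m)$ contains only one lift of each woman. This proves the third claim.

\smallskip\noindent\emph{The preferences of the women.}
Let $w$ be a present woman, let $m$ be a visitor, and put $v'=v(m,w)$. By the previous step and periodicity, the partner $m'$ of $w$ satisfies $v(m',w)-\rho(m')=v'-\pi^{-1}(v')$. So $w$ prefers $m'$ to $m$ exactly when
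\begin{equation}\label{eq:safe}
\pi^{-1}(v')<\rho(m).
\end{equation}
We check \eqref{eq:safe} in the three cases needed for the first two claims.
\begin{itemize}
\item If $m$ is a member who prefers $w$ to his partner, then $v'<\pi(\rho(m))$, which gives \eqref{eq:safe}.
\item If $m$ is marginal and not admitted, then $v'\le\theta(m)\le\beta<v$. Hence $\pi^{-1}(v')<u_0<\rho^*<\rho(m)$.
\item If $m$ is ordinary and not admitted, then $v'\le\rho(m)+\theta(m)\le\rho(m)+\beta-U$. By \eqref{eq:drift}, $\pi^{-1}(v')\le v'-\beta+U-k<\rho(m)$.\qedhere
\end{itemize}
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
By Lemma~\ref{lem:regular}, it suffices to find $k/2$ disjoint stable matchings at a regular stage. Choose one matching $M_v$ in each circle, and take their union. Suppose that a present man $m$ prefers a present neighbor $w\in B$ to his situation. Then either $m$ is a member of $B$, or $B$ does not admit him. In both cases Lemma~\ref{lem:circle} shows that $(m,w)$ does not block. So the union is stable.

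By (R2), each circle offers at least $k/2$ values of $v$. Using the $i$th value in every circle, for $i=1,\dots,k/2$, gives $k/2$ pairwise disjoint stable matchings.

Finally, make the lists complete by appending all missing agents at their ends. In our matchings every present woman has a partner from the original part of her list, so no new edge blocks.
\end{proof}

\section{Core Size in Many-to-One Instances}\label{sec:many}

\begin{proof}[Proof of Theorem~\ref{thm:many}]
A man with two stable partners has one to whom he is not matched in the woman-optimal stable matching. Hence $\Psi\le\sum_wX_w$. The first part now follows from \eqref{eq:X}, since $\sum_wd_w^{1/3}\le h^{2/3}|E|^{1/3}$ and $|E|\le nh$.

For the second part, take the instance of Section~\ref{sec:lower} before its lists are completed, and put $q=k/2$. Divide each circle into the runs of women $\{1,\dots,q\},\{q+1,\dots,2q\},\dots$. Both $t$ and all the endpoints $e(m)$ are multiples of $q$. So the women of a run appear consecutively, and in the same order, in each interval $I(m)$. It follows that they are consecutive on the list of each visitor, and that they all rank the visitors in the same way.

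Merge each run into one woman of capacity $q$. The number of women becomes
\[
n'/q=30gK=O\big((f^2\log f)^{1/3}\big).
\]
Each stable matching from Section~\ref{sec:lower} stays stable. Indeed, every merged woman is full. If she blocks with $m$ because she prefers him to her partner $m'$, then $m$ and the original partner of $m'$ block the original matching.

At a regular stage $(a,0)$ all women are present, so each circle offers $k$ values of $v$. Each of the $n'\ge n/4$ members thus has $k=2q$ different stable partners before the merging. These lie in at least two runs. Lemma~\ref{lem:regular} completes the proof.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

Large collections of disjoint stable matchings do not require a finely tuned population. For $2\le f\le n/20$, a single instance can offer about $n/f^{2/3}$ of them throughout $f$ random departures, and no instance can offer substantially more, even on average. At each stage, the algorithm of~\cite{GHNP} finds a largest collection in linear time.

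Our bounds on $D(n,f)$ differ by a factor of order $(\log f)^{1/3}$, which comes from requiring all groups to be regular at all stages. We do not know whether this factor is necessary. We also do not know the correct exponent for \textsc{Stable Roommates}, where the monotonicity in Theorem~\ref{thm:known} is no longer available.

\end{document}
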